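# The Trade-off Between Accuracy and Stability in Weighted Fourier Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting the coefficients of a Fourier extension from $[-1,1]$ to period $2T$ improves derivatives and smooths the extension. We ask whether some weight also makes the extension stable. Let $\kappa$ be the noise amplification on the full period. Consider any non-decreasing weight and any spectral filter at level $\epsilon$, with either finitely many modes and arbitrary nodes, or continuous data and a weight of at least linear growth. We prove that $\kappa$ times the first-order error for $e^te^{i\pi\ell t/T}$ is at least a constant $c(T)>0$, for all but $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ of the resolved frequencies $\ell$. With continuous data, the generalized truncated SVD (GTSVD) attains this order for every algebraic weight of integer order. For a nonzero GTSVD of degree $N$ with continuous data and an arbitrary weight, the product for $e^t$ is at least $cN^{-3}$, and for $T=2$ a non-monotone weight makes it $O(N^{-1})$. Finally, whatever the weights, nodes and filters, no convergent sequence of such linear methods is uniformly bounded in two Sobolev spaces whose nonnegative orders differ by one or more. The distance one cannot be reduced.

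## 1 Introduction

Fourier extension approximates a non-periodic function by a Fourier series on a larger interval [2, 3]. The underlying system is a frame, and its least-squares problems are severely ill-conditioned. After regularization, the approximation is nevertheless accurate on the original interval [4, 5].

The behavior in the extended region is less satisfactory. The coefficients may be large, which Adcock and Seifi [6] prevent by a nonlinear choice of singular values. The extension may also oscillate, which motivated the Sobolev smoothing of Lyon [7]; see [8] for a recent use of Sobolev penalties. Zhao, Wang, Yagola and Li [1] build the smoothing into the solver by weighting the Fourier coefficients and applying the GTSVD. They aim to compute directly the good extensions promised by the Sobolev extension theorem, and they obtain convergent derivatives and much smoother extensions.

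The extension theorem promises more than this. Seeley's reflection operator [9], followed by a cutoff, is bounded in every $H^s$, $s\ge0$; see [10] for a numerical scheme of this kind. Truncating its Fourier series gives a method with bounded noise amplification whose derivative errors for smooth functions decay faster than any power of the degree. The weight in [1] offers infinitely many free parameters, so a question arises: *can it be designed to make the derivative accurate and the extension stable at the same time?*

We show that it cannot, and we determine the order of the trade-off for monotone weights. The reason is that differentiation is skew-adjoint in every weighted coefficient norm, whereas it has the eigenfunction $e^t$ on the interval. The method can reconcile these facts only by amplifying its own derivative error.

The closest earlier results are Schaback's uncertainty relations [11, 12] and the impossibility theorem of Platte, Trefethen and Kuijlaars [13]. They concern recovery from finitely many data and errors over whole function classes. Our bounds concern explicit entire functions and persist for continuous data, where reflection methods suffer no trade-off. For a fixed Sobolev weight, limits on regularity follow from the theory of boundary value problems [14], and Karvonen, Santin and Wenzel [15] study the related hidden boundary conditions in kernel approximation. Our general lower bounds need no differential equation or regularity of the weight, and the weight may change with the discretization.

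### 1.1 Overview of the paper

Section 2 formulates the method and proves the lower bound for monotone weights (Theorem 1). Section 3 shows that algebraic weights of integer order attain it (Theorem 2). Section 4 drops monotonicity. For the GTSVD with continuous data, this gains at most a power of the degree (Theorem 3), and such a gain does occur (Theorem 4). The barrier of one derivative survives for all weights, nodes and filters (Theorem 5). Section 5 collects conclusions and open points.

## 2 Formulation of the trade-off for monotone weights

### 2.1 The weighted Fourier extension revisited

Fix $T>1$ and write
$$\Lambda_1=[-1,1],\qquad \Lambda_2=\mathbb R/2T\mathbb Z,\qquad \omega_\ell=\pi\ell/T,\qquad \phi_\ell(t)=e^{i\omega_\ell t}.$$
The norms $\|\cdot\|_{\Lambda_1}$ and $\|\cdot\|_{\Lambda_2}$ are $L^2$ norms for the measure $dt/2T$. The inner product on $\Lambda_2$ is $\langle\cdot,\cdot\rangle$, and $\hat v_\ell=\langle v,\phi_\ell\rangle$. Unless stated otherwise, positive constants $c,C$ depend only on $T$.

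A *weight* is a sequence with $1\le h_\ell\le\infty$, where $h_\ell=\infty$ means that $\phi_\ell$ is not used. It is *monotone* if $h_\ell$ is a non-decreasing function of $|\ell|$. Let $\mathcal H$ be the Hilbert space of functions on $\Lambda_2$ with
$$\|v\|_h^2=\sum_\ell h_\ell^2|\hat v_\ell|^2<\infty\qquad(\infty\cdot0=0).$$

The data are measured in $L^2(\nu)$, where $\nu$ is a positive measure on $\Lambda_1$ of mass at most $2$. We speak of *continuous data* if $d\nu=dt/2T$. The uniform sampling of [1] puts the mass $1/(2TM)$ at each node $j/M$, $|j|\le M$.

**Assumption.** Either finitely many modes are used, or the data are continuous and $\inf_{\ell\neq0}h_\ell/|\ell|>0$.

This assumption is in force until Section 4.3. Define the compact operator
$$\mathcal G:\ell^2\to L^2(\nu),\qquad \mathcal Gx=\sum_\ell h_\ell^{-1}x_\ell\phi_\ell .$$
A *filter at level* $\epsilon$ is a function $q\ge0$ on $[0,\infty)$ with $q(\lambda)\le\epsilon^{-2}$ and $\lambda q(\lambda)\le1$. The regularized extension is
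$$\mathcal Qf=\sum_\ell h_\ell^{-2}\,b(f,\phi_\ell)\,\phi_\ell,\qquad b(f,g)=\langle q(\mathcal G\mathcal G^*)f,g\rangle_\nu. \tag{1}$$
The form $b$ is Hermitian. The GTSVD of [1] has $q(\lambda)=1/\lambda$ for $\lambda>\epsilon^2$ and $q(\lambda)=0$ otherwise. Tikhonov regularization has $q(\lambda)=(\lambda+\epsilon^2)^{-1}$. Functions on $\Lambda_2$ are restricted to $\Lambda_1$ before $b$ or $\mathcal Q$ is applied. The noise amplification is
$$\kappa=\|\mathcal Q\|_{L^2(\nu)\to L^2(\Lambda_2)}.$$

We test the method on $f_\ell(t)=e^t\phi_\ell(t)$ and put
$$u_\ell=\mathcal Qf_\ell,\qquad \delta_\ell=u_\ell-f_\ell\ \text{ on }\Lambda_1,\qquad \rho_\ell=u_\ell'-(1+i\omega_\ell)u_\ell\ \text{ on }\Lambda_2 .$$
On $\Lambda_1$ we have $\rho_\ell=\delta_\ell'-(1+i\omega_\ell)\delta_\ell$, so we call $\|\rho_\ell\|_\nu$ the *first-order error*. The function $f_0=e^t$ is the first test function in [1, Section 4].

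### 2.2 Stability analysis of the regularized solution

We begin with the elementary properties of (1).

**Lemma 1.** *For $f,g\in L^2(\nu)$ and $v\in\mathcal H$, we have $\mathcal Qf\in C^1(\Lambda_2)$, $(\mathcal Qf)'\in\mathcal H$, and*
$$\|\mathcal Qf\|_h\le\epsilon^{-1}\|f\|_\nu,\qquad |b(f,g)|\le\epsilon^{-2}\|f\|_\nu\|g\|_\nu,\qquad \langle\mathcal Qf,v\rangle_h=b(f,v). \tag{2}$$
*For the GTSVD, $\mathcal Q\mathcal Qf=\mathcal Qf$, and $\mathcal Q$ acts as an orthogonal projection both in $\mathcal H$ and in $L^2(\nu)$. In this case $\mathcal Qv=0$ implies $\|v\|_\nu\le\epsilon\|v\|_h$.*

*Proof.* The isometry $v\mapsto(h_\ell\hat v_\ell)$ sends $\mathcal Qf$ to $\mathcal G^*q(\mathcal G\mathcal G^*)f$ and turns restriction to $\Lambda_1$ into $\mathcal G$. The singular value decomposition and the bound $\lambda q(\lambda)^2\le\epsilon^{-2}$ then give (2) and the statements on the GTSVD.

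The regularity is clear for finitely many modes. Otherwise $(b(f,\phi_\ell))_\ell\in\ell^2$ and $|\ell|/h_\ell$ is bounded. Hence $\sum|\ell|h_\ell^{-2}|b(f,\phi_\ell)|$ and $\sum\ell^2h_\ell^{-2}|b(f,\phi_\ell)|^2$ converge. ∎

The next identity is an energy argument of the kind familiar from summation by parts [16].

**Lemma 2.** *For every $\ell$,*
$$\|u_\ell\|_h^2=-\operatorname{Re}b(\rho_\ell,f_\ell). \tag{3}$$
*For the GTSVD, moreover, $\|u_\ell\|_h\le\|\mathcal Q\rho_\ell\|_h$.*

*Proof.* By (2) and the symmetry of $b$,
$$b(\rho_\ell,f_\ell)=\langle\rho_\ell,u_\ell\rangle_h=\sum_k(i\omega_k-i\omega_\ell-1)\,h_k^2\,|\langle u_\ell,\phi_k\rangle|^2 .$$
Taking real parts gives (3). For the GTSVD, $\langle\rho_\ell,u_\ell\rangle_h=\langle\mathcal Q\rho_\ell,u_\ell\rangle_h$, and the Cauchy–Schwarz inequality applies. ∎

To remove the weight from (3), we localize in frequency. We use the standard construction of cutoffs by repeated convolution [17, Section 1.3].

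**Lemma 3.** *There are $a,A>0$, depending only on $T$, with the following property. For each integer $m\ge3$ and $\tau=a/\log m$, there exist $\psi,F\in C^\infty(\Lambda_2)$ such that $\psi\ge0$ is supported in $\Lambda_1$, $\hat\psi_0=1$, $F=e^t$ on $\Lambda_1$, and*
$$|\hat\psi_k|+|\hat F_k|\le\frac{A}{1+k^2}\,e^{-3\min(\tau|k|,\,m)}. \tag{4}$$

*Proof.* Put $d=\frac12\min(1,T-1)$ and $a_j=d/(3j\log m)$ for $1\le j\le3m$. Then $\sum a_j\le d$. Let $\theta$ be the convolution of the uniform probability densities on the intervals $[-a_j,a_j]$. It is even and supported in $[-d,d]$.

Its Fourier transform at $\omega_k$ is $\prod_j\sin(a_j\omega_k)/(a_j\omega_k)$. Every factor has modulus at most $1$, and at most $e^{-1}$ if $a_j|\omega_k|\ge e$. With $a=\pi d/(9eT)$, the latter holds for at least $3\min(\tau|k|,m)-1$ indices.

Fix a smooth $\psi^\circ\ge0$ of mean $1$ supported in $[-\frac12,\frac12]$, and a smooth periodic $F^\circ$ equal to $e^t$ on $[-1-d,1+d]$. Take
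$$\psi=\theta*\psi^\circ,\qquad F=\frac{\theta*F^\circ}{\int\theta(s)e^{-s}\,ds}.$$
The denominator is at least $1$ because $\theta$ is even, and all the assertions follow. ∎

A monotone weight may jump, but it varies slowly as seen from most frequencies. The proof is the covering argument of the Hardy–Littlewood maximal inequality.

**Lemma 4.** *Let $h$ be monotone and $g_k=\min(\log h_k,3m)$. There is a set $Z\subset\mathbb Z$ with $\#Z\le24m/\tau$ such that*
$$|g_k-g_\ell|\le\tau|k-\ell|\qquad(\ell\notin Z,\ k\in\mathbb Z). \tag{5}$$

*Proof.* The total variation of $g$ is at most $6m$. Let $Z$ consist of those $\ell$ for which (5) fails for some $k$. The closed interval with these endpoints contains at most $2|k-\ell|$ integers. This number is less than $2/\tau$ times the variation of $g$ on the interval.

Cover any finite subset of $Z$ by a minimal family of such intervals. No point lies in three of them, so their variations sum to at most $12m$. ∎

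These lemmas give the main estimate.

**Theorem 1.** *Let $h$ be monotone and $0<\epsilon\le e^{-3}$. There is a set $Z\subset\mathbb Z$, depending only on $h$, $\epsilon$ and $T$, with*
$$\#Z\le C\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon ,$$
*for which the following holds. For every $\nu$ allowed by the Assumption, every filter at level $\epsilon$, and every $\ell\notin Z$ that is resolved in the sense that $\|\delta_\ell\|_{\Lambda_1}\le c$,*
$$\|\mathcal Q\rho_\ell\|_{\Lambda_2}+\epsilon\|\rho_\ell\|_\nu\ge c\qquad\text{and}\qquad\kappa\,\|\rho_\ell\|_\nu\ge c. \tag{6}$$
*The constants depend only on $T$.*

*Proof.* Let $m=\max(m_0,\lceil\log\frac1\epsilon\rceil)$, where the integer $m_0(T)\ge3$ is chosen below. Take $\tau,\psi,F,g,Z$ from Lemmas 3 and 4. The bound on $\#Z$ follows. Fix a resolved $\ell\notin Z$, and omit the index $\ell$ from $f,u,\rho$.

We first bound $\|u\|_h$ from below. Since $\psi$ is nonnegative, has mean $1$ and is supported in $\Lambda_1$, we have $\langle f,\psi\phi_\ell\rangle\ge e^{-1}$. Also $\|\psi\|_{\Lambda_2}\le C$ by (4). For sufficiently small $c$, therefore,
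$$|\langle u,\psi\phi_\ell\rangle|\ge\tfrac14. \tag{7}$$
By (5) and $0\le g\le3m$, we have $g_\ell-g_k\le3\min(\tau|k-\ell|,m)$. Together with (4), this gives
$$\frac14\le\|u\|_h\Big(\sum_k|\hat\psi_{k-\ell}|^2e^{-2g_k}\Big)^{1/2}\le Ce^{-g_\ell}\|u\|_h. \tag{8}$$

By (2), $\|u\|_h\le Ce^m$. Thus (8) implies $g_\ell\le m+C$, with $C$ independent of $m_0$. Choose $m_0$ larger than this constant, so that $g_\ell<2m$. If $\tau|k-\ell|\le m$, then (5) gives $g_k<3m$, and hence
$$h_k=e^{g_k}\le h_\ell\,e^{\tau|k-\ell|}<\infty. \tag{9}$$
In particular, (8) reads $\|u\|_h\ge ch_\ell$.

Next we bound the right side of (3). Expanding $f=F\phi_\ell$ in its uniformly convergent Fourier series, we obtain
$$b(\rho,f)=\sum_k\overline{\hat F_{k-\ell}}\;b(\rho,\phi_k).$$
For $\tau|k-\ell|\le m$, formula (1) gives $b(\rho,\phi_k)=h_k^2\langle\mathcal Q\rho,\phi_k\rangle$. By (4) and (9), these terms contribute at most $Ch_\ell^2\|\mathcal Q\rho\|_{\Lambda_2}$. By (2) and (4), the remaining terms contribute at most $Ce^{-3m}e^{2m}\|\rho\|_\nu\le C\epsilon\|\rho\|_\nu$. Lemma 2 now yields
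$$c\,h_\ell^2\le Ch_\ell^2\|\mathcal Q\rho\|_{\Lambda_2}+C\epsilon\|\rho\|_\nu .$$
Since $h_\ell\ge1$, the first inequality in (6) follows. Finally, (7) and $\|f\|_\nu\le e\sqrt2$ show that $\kappa\ge c$, which gives the second. ∎

For typical weights the frequency $\ell=0$ is not exceptional, if the constant may depend on the weight.

**Corollary 1 (The function $e^t$ under typical weights).**

1. *Let the data be continuous and let $h_\ell=O(e^{|\ell|^\beta})$ for some $\beta<1$. There is $c_h>0$, depending only on $h$ and $T$, such that for all filters and all $\epsilon$,*
$$\kappa\|\rho_0\|_{\Lambda_1}\ge\|\mathcal Q\rho_0\|_{\Lambda_2}\ge c_h\|u_0\|_{\Lambda_2}^2 .$$

2. *Let $h_\ell\le B$ on the modes used. For the GTSVD with any nodes and any $\epsilon$,*
$$\kappa\|\rho_0\|_\nu\ge\|\mathcal Q\rho_0\|_{\Lambda_2}\ge B^{-1}\|u_0\|_{\Lambda_2}.$$

*Proof.* In the first case, a Gevrey cutoff gives a periodic extension $F$ of $e^t$ with $(h_k^2\hat F_k)\in\ell^2$. By (3) and (1),
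$$\|u_0\|_{\Lambda_2}^2\le|b(\rho_0,F)|\le\|(h_k^2\hat F_k)\|_{\ell^2}\,\|\mathcal Q\rho_0\|_{\Lambda_2}.$$
The second case is immediate from Lemma 2. ∎

**Remark 1.**

1. **Meaning of the bound.** For the GTSVD, $\mathcal Q\delta_\ell=0$, so $\mathcal Q\rho_\ell=\mathcal Q(u_\ell')-\mathcal Q(f_\ell')$. Whenever (6) applies and the first-order error is small, extending the computed derivative and extending the exact derivative give results that differ by at least a constant.

2. **Relation to known stability results.** We always have $\|\mathcal Qf\|_\nu\le\|f\|_\nu$. The amplification takes place away from the data, so there is no conflict with the estimates in [1, 4].

3. **The weights of [1].** Part 1 of the corollary covers $\sqrt{1+|\ell|^{2r}}$ with $r\ge1$, and $e^{\alpha|\ell|^r}$ with $\alpha>0$, $0<r<1$. Part 2 covers the practical weights $1+9(4|\ell|/N)^r$, $|\ell|\le N$, uniformly in $N$. The weight $e^{\alpha|\ell|}$ may resolve too few frequencies for Theorem 1 to be informative. It is covered by Theorem 3.

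## 3 Realization of the bound by algebraic weights

The following estimates use standard elliptic arguments. Their purpose is to show that Theorems 1 and 5 are sharp.

**Theorem 2.** *Let $r\ge1$ be an integer, let $h_\ell=\sqrt{1+\ell^{2r}}$, and consider the GTSVD with continuous data. As $\epsilon\to0$,*
$$\kappa\asymp\epsilon^{-1+\frac1{2r}},\qquad\|e^t-\mathcal Qe^t\|_{H^1(\Lambda_1)}\asymp\epsilon^{1-\frac1{2r}}.$$
*If $|s-r|<\frac12$, then $\mathcal Q:H^s(\Lambda_1)\to H^s(\Lambda_2)$ is bounded uniformly in $\epsilon$. The constants may depend on $r$, $s$ and $T$.*

*Proof.* Put $\gamma=(T/\pi)^{2r}$, so that $\|v\|_h^2=\|v\|_{\Lambda_2}^2+\gamma\|v^{(r)}\|_{\Lambda_2}^2$. The Dirichlet problem for $v+(-1)^r\gamma v^{(2r)}=0$ on $\Lambda_2\setminus\Lambda_1$ is coercive. We can therefore choose $\beta_j^\pm\in C^\infty(\Lambda_2)$, $0\le j<r$, that solve this equation there and are dual to the $2r$ trace functionals $g\mapsto g^{(j)}(\pm1)$. The extension of $g\in H^r(\Lambda_1)$ with least $h$-norm is
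$$\mathcal Eg=g_0+\sum_{j,\pm}g^{(j)}(\pm1)\,\beta_j^\pm, \tag{10}$$
where $g_0\in H_0^r(\Lambda_1)$ is continued by zero.

Consider the form $\mathfrak a(f,g)=\langle\mathcal Ef,\mathcal Eg\rangle_h$ on $H^r(\Lambda_1)$. It equals $\langle f,g\rangle_{\Lambda_1}+\gamma\langle f^{(r)},g^{(r)}\rangle_{\Lambda_1}$ plus a nonnegative form in the traces. Let $\mathcal L$ be its self-adjoint operator in $L^2(\Lambda_1)$.

For $\mu\in L^2(\Lambda_1)$, continued by zero, the function $v=\sum h_\ell^{-2}\hat\mu_\ell\phi_\ell$ lies in $H^{2r}(\Lambda_2)$. It satisfies $\langle v,z\rangle_h=\langle\mu,z\rangle_{\Lambda_1}$ for all $z\in\mathcal H$, so $v=\mathcal E\mathcal L^{-1}\mu$. Hence $\mathcal G\mathcal G^*=\mathcal L^{-1}$ and
$$\mathcal Q=\mathcal E\Pi,$$
where $\Pi$ is the spectral projection of $\mathcal L$ for $[0,K^{2r})$ and $K=\epsilon^{-1/r}$.

For $K\ge1$, the Sobolev inequalities on subintervals of length about $1/K$ give
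$$K^{-j}\|g^{(j)}\|_{\Lambda_1}+K^{-j-\frac12}|g^{(j)}(\pm1)|\le C\big(\|g\|_{\Lambda_1}+K^{-r}\mathfrak a(g,g)^{1/2}\big),\quad 0\le j<r. \tag{11}$$
For $g=\Pi f$, the right side is at most $C\|f\|_{\Lambda_1}$. By (10), $\kappa\le CK^{r-1/2}$.

Now let $f=e^t$ and $z=f-\Pi f$. Then $\|z\|_{\Lambda_1}\le K^{-r}\mathfrak a(z,z)^{1/2}$. Integrating by parts $r$ times and using (11), we find
$$\mathfrak a(z,z)=\mathfrak a(f,z)\le C\Big(\|z\|_{\Lambda_1}+\sum_{j,\pm}|z^{(j)}(\pm1)|\Big)\le CK^{-1/2}\mathfrak a(z,z)^{1/2}.$$
Thus $\mathfrak a(z,z)^{1/2}\le CK^{-1/2}$. It follows, directly if $r=1$ and from (11) if $r>1$, that $\|z\|_{H^1(\Lambda_1)}\le CK^{1/2-r}$. By Corollary 1, $\kappa\|z\|_{H^1(\Lambda_1)}\ge c$ for small $\epsilon$, so both upper bounds are of the exact order.

Finally, let $|s-r|<\frac12$. By [14, Chapter 1, Section 11], the functions in $H^s(\Lambda_1)$ whose $2r$ traces vanish form the space $H_0^s(\Lambda_1)$. Continuation by zero is bounded on this space, and it is the interpolation space of exponent $s/2r$ between $L^2$ and $H_0^{2r}$. So (10) is bounded from $H^s(\Lambda_1)$ to $H^s(\Lambda_2)$.

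Interpolating the inclusions $H_0^{2r}\subset\mathcal D(\mathcal L)\subset H^{2r}$ gives $H_0^s\subset\mathcal D(\mathcal L^{s/2r})\subset H^s$. Integration by parts on $\Lambda_2$ shows that $\beta_j^\pm|_{\Lambda_1}\in\mathcal D(\mathcal L)$. Therefore $\mathcal D(\mathcal L^{s/2r})=H^s(\Lambda_1)$ with equivalent norms. Since $\Pi$ is a contraction on $\mathcal D(\mathcal L^{s/2r})$, the proof is complete. ∎

## 4 Weights without monotonicity

### 4.1 A lower bound for the GTSVD

We need the Markov inequality on an arc [18]: every trigonometric polynomial $v$ of degree at most $N\geq 1$ on $\Lambda_2$ satisfies
$$\|v'\|_{\Lambda_1}\le CN^2\|v\|_{\Lambda_1}. \tag{12}$$

**Theorem 3.** *Consider the GTSVD with continuous data and any weight, and suppose that $\mathcal Q\ne0$. Let $N\ge1$ be such that $h_\ell\ge|\ell|/\epsilon$ for all $|\ell|>N$. Then*
$$\kappa\,\|e^t-\mathcal Qe^t\|_{H^1(\Lambda_1)}\ge cN^{-3}.$$

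The hypothesis holds for every method of degree at most $N$. For $h_\ell=e^{\alpha|\ell|}$, it holds with $N=O(\log\frac1\epsilon)$.

*Proof.* Write $f=e^t$, $u=u_0$ and $\rho=\rho_0$. Since $\mathcal Q\neq0$ is a projection, $\kappa\ge1$. We apply the energy argument once in the range of $\mathcal Q$ and once in its kernel.

Let $\mu=q(\mathcal G\mathcal G^*)f$, continued by zero. Then $\hat u_k=h_k^{-2}\hat\mu_k$. All retained singular values exceed $\epsilon$, so $\epsilon\|\mu\|_{\Lambda_1}\le\|u\|_h$. Hence
$$\sum_{|k|>N}k^2h_k^2|\hat u_k|^2\le\epsilon^2\|\mu\|_{\Lambda_1}^2\le\|u\|_h^2 .$$
With Lemma 2 and (2), this gives
$$\|\rho\|_h\le CN\|u\|_h\le CN\epsilon^{-1}\|\rho\|_{\Lambda_1}. \tag{13}$$

Let $\Phi\in H^1(\Lambda_2)$ be the periodic solution of $\Phi'+\Phi=e^t\mathbf 1_{\Lambda_1}$. Then
$$\langle v-v',\Phi\rangle=\langle v,f\rangle_{\Lambda_1}\qquad(v\in H^1(\Lambda_2)). \tag{14}$$
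Define $y\in\mathcal H$ by
$$\langle v,y\rangle_h=\langle v-\mathcal Qv,\Phi\rangle\qquad(v\in\mathcal H). \tag{15}$$
This functional vanishes on the range of $\mathcal Q$. Thus $\mathcal Qy=0$ and $\|y\|_{\Lambda_1}\le\epsilon\|y\|_h$. The part of $y$ with frequencies $|k|>N$ has $H^1(\Lambda_2)$ norm at most $C\epsilon\|y\|_h$. Applying (12) to the other part, we get $\|y\|_{H^1(\Lambda_1)}\le CN^2\epsilon\|y\|_h$.

The functional (15) is also bounded in the norm of $L^2(\Lambda_2)$. Hence $(h_k^2\hat y_k)\in\ell^2$, and so $y'\in\mathcal H$. Taking $v=y-y'$ in (15) and using (14), we obtain
$$\|y\|_h^2=\operatorname{Re}\langle y-y',y\rangle_h\le C\kappa\|y\|_{H^1(\Lambda_1)}.$$
Consequently $\|y\|_h\le C\kappa N^2\epsilon$. By (13)–(15),
$$\|u\|_{\Lambda_1}^2=\langle u,f\rangle_{\Lambda_1}=-\langle\mathcal Q\rho,\Phi\rangle-\langle\rho,y\rangle_h\le C\kappa N^3\|\rho\|_{\Lambda_1}.$$
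This proves the theorem if $\|u\|_{\Lambda_1}\ge\frac12\|f\|_{\Lambda_1}$. Otherwise $\|f-u\|_{\Lambda_1}\ge c$, and the assertion follows from $\kappa\ge1$. ∎

### 4.2 The design of a weight that beats the monotone bound

Some power of $N$ is necessary in Theorem 3. Our example corrects a 2-periodic Fourier series for its endpoint jumps, as in the Krylov–Lanczos–Eckhoff method [19]. A heavily penalized intermediate frequency carries the last correction.

**Theorem 4.** *Let $T=2$, let $J$ be a sufficiently large odd integer, and put $K=J^2$. Set $h_\ell=1$ for $\ell=\pm1$ and for even $\ell$ with $|\ell|\le2K$. Set $h_{\pm J}=K^2$, and use no other modes. The GTSVD with continuous data and $\epsilon=K^{-15/4}$ satisfies*
$$\kappa\le CK^{3/2},\qquad\|f-\mathcal Qf\|_{H^1(\Lambda_1)}\le CK^{-5/2}\|f\|_{C^4(\Lambda_1)}.$$

Here $N=2K$, so the product for $e^t$ is $O(N^{-1})$. Moreover, $\|\delta_\ell\|_{\Lambda_1}$ and $\kappa\|\rho_\ell\|_{\Lambda_1}$ tend to zero uniformly for $|\ell|\le K^{1/6}$, while $\log\frac1\epsilon=O(\log K)$. Theorem 1 is therefore false without monotonicity.

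*Proof.* Write $c_n(v)=\frac12\int_{-1}^1v(t)e^{-i\pi nt}dt$, and put $D(n)=(n^2-\frac14)(n^2-\frac K4)$. For odd $\ell$,
$$c_n(\phi_\ell)=\frac{(-1)^n\sin(\pi\ell/2)}{\pi(\ell/2-n)}.$$
By partial fractions, the functions $v\in\mathcal H$ are freely parametrized by $(c_n(v))_{|n|\le K}$ and a polynomial $p(n)=\sum_{j=0}^3p_jn^j$, with
$$c_n(v)=(-1)^n\frac{p(n)}{D(n)}\quad(|n|>K),\qquad|\hat v_\ell|=\pi\Big|\frac{p(\ell/2)}{D'(\ell/2)}\Big|\quad(\ell=\pm1,\pm J). \tag{16}$$
We have $|D'(\frac12)|\asymp K$, $|D'(\frac J2)|\asymp K^{3/2}$, and $D(n)\asymp n^4$ for $|n|>K$.

The functions $x^{j-4}$, $0\le j\le3$, are linearly independent in $L^2(|x|>1)$. Approximating their Gram matrix by Riemann sums gives
$$\sum_{|n|>K}|c_n(v)|^2\asymp\sum_j|p_j|^2K^{2j-7},\qquad\text{so}\qquad|p_j|\le CK^{7/2-j}\|v\|_{\Lambda_1}. \tag{17}$$

We draw two consequences. If $v$ is an odd function, then $p=p_1n+p_3n^3$. If $v$ is even and $\hat v_{\pm J}=0$, then $p=p_2(n^2-\frac K4)$. In both cases, (16) and (17) bound the coefficients of odd index by $CK^{3/2}\|v\|_{\Lambda_1}$. The rest of $v$ is 2-periodic, so in these two cases
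$$\|v\|_{\Lambda_2}\le CK^{3/2}\|v\|_{\Lambda_1}. \tag{18}$$

For any $v\in\mathcal H$, integration by parts gives $c_n(v')=i\pi\big(nc_n(v)-(-1)^np_3\big)$, where the boundary term is identified by letting $n\to\infty$. For $|n|>K$, (17) gives $|c_n(v')|\le CK^{3/2}|n|^{-1}\|v\|_{\Lambda_1}$. For $|n|\le K$, we use $|p_3|\le CK^{1/2}\|v\|_{\Lambda_1}$. Summing squares, we obtain
$$\|v'\|_{\Lambda_1}\le CK\|v\|_{\Lambda_1}. \tag{19}$$

The singular value problem splits by parity. By (18), the odd singular values are at least $cK^{-7/2}$. By (18) and the min-max principle, all even singular values but one are at least $cK^{-3/2}$. The even function with $p=1$ and $c_n=0$ for $|n|\le K$ has $\|v\|_{\Lambda_1}\le CK^{-7/2}$ and $\|v\|_h\ge cK^{1/2}$. Thus the remaining singular value is at most $CK^{-4}$, and it is the only one discarded.

The bound on $\kappa$ now follows from (18) for odd data, and from the bound on the retained even singular values for even data.

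Let $\|f\|_{C^4}\le1$. Integration by parts gives
$$c_n(f)=(-1)^n(\alpha_1n^{-1}+\alpha_2n^{-2}+\alpha_3n^{-3})+O(n^{-4}),\qquad|\alpha_j|\le C.$$
Choose $v\in\mathcal H$ with $c_n(v)=c_n(f)$ for $|n|\le K$ and
$$p(n)=(\alpha_1n+\alpha_2)(n^2-\tfrac K4)+(\alpha_3-\tfrac{\alpha_1}4)\,n .$$
For $|n|>K$ we get $c_n(f-v)=O(n^{-4}+K|n|^{-5})=O(n^{-4})$. Hence $\|f-v\|_{\Lambda_1}\le CK^{-7/2}$ and $\|(f-v)'\|_{\Lambda_1}\le CK^{-5/2}$.

The odd part of $v$ is reproduced by $\mathcal Q$. The even part contains no modes $\pm J$, and its $h$-norm is bounded by (16). So $\|v-\mathcal Qv\|_{\Lambda_1}\le CK^{-4}$, and therefore $\|v-\mathcal Qf\|_{\Lambda_1}\le CK^{-7/2}$. Applying (19) to $v-\mathcal Qf$ finishes the proof. ∎

### 4.3 A barrier of one derivative

We now keep only the form of (1). Let
$$\mathcal Q_nf=\sum_kw_{n,k}\,b_n(f,\phi_k)\,\phi_k, \tag{20}$$
where the numbers $w_{n,k}\ge0$ and the Hermitian forms $b_n$ on $C^\infty(\Lambda_1)$ are arbitrary. This allows any weights, nodes, filters and thresholds, as well as Sobolev norms in the data fit. It also includes interpolation by periodic translation-invariant positive definite kernels.

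The following lemma uses the classical device of removing a zero from a Fourier transform [20].

**Lemma 5.** *Let $s\ge0$, let $\mu\ne0$ be a bounded linear functional on $H^s(\Lambda_1)$, and let $y\in H^s(\Lambda_2)$ vanish on $\Lambda_1$. If $\hat y_k\,\mu(\phi_k)=0$ for all $k$, then $y=0$.*

*Proof.* Suppose that $\hat y_\ell\ne0$. The operator $Vg=\phi_\ell\int_0^t\overline{\phi_\ell}\,g$ is bounded on $H^s(\Lambda_1)$, and
$$V^j\phi_\ell=\frac{t^j}{j!}\phi_\ell,\qquad V\phi_k=\frac{\phi_k-\phi_\ell}{i(\omega_k-\omega_\ell)}\quad(k\ne\ell).$$
Polynomials are dense in $H^s(\Lambda_1)$, so there is a least $j$ with $\mu(V^j\phi_\ell)\ne0$. By minimality and induction, $\mu(V^j\phi_k)=(i\omega_k-i\omega_\ell)^{-j}\mu(\phi_k)$ for $k\ne\ell$. Expanding $y$ in its Fourier series gives
$$0=\mu(V^jy)=\hat y_\ell\,\mu(V^j\phi_\ell)\ne0,$$
a contradiction. ∎

**Theorem 5.** *Let $s\ge0$ and $\mathcal S=\{e^t\}\cup\{\phi_\ell:\ell\in\mathbb Z\}$. No sequence of the form (20) has all three of the following properties.*

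- *(a) Convergence: $\mathcal Q_nf\to f$ in $L^2(\Lambda_1)$ for each $f\in\mathcal S$.*
- *(b) Smoothness: $\sup_n\|\mathcal Q_nf\|_{H^{s+1}(\Lambda_2)}<\infty$ for each $f\in\mathcal S$.*
- *(c) Stability: for each $k$ there is $C_k$ such that the $k$th coefficient of $\mathcal Q_nf$ has modulus at most $C_k\|f\|_{H^s(\Lambda_1)}$, for all $n$ and all smooth $f$.*

*In particular, a sequence satisfying (a) cannot be uniformly bounded from $H^{s_j}(\Lambda_1)$ to $H^{s_j}(\Lambda_2)$ for two orders $s_0\ge0$ and $s_1\ge s_0+1$. This fails if the distance $1$ is replaced by any smaller number.*

*Proof.* Assume (a)–(c) and pass to a diagonal subsequence. Then $\mathcal Q_n\phi_\ell$ and $\mathcal Q_ne^t$ converge weakly in $H^{s+1}(\Lambda_2)$ to functions $v_\ell$ and $u$, which equal $\phi_\ell$ and $e^t$ on $\Lambda_1$. The $k$th coefficient functionals converge weakly to a bounded functional $\mu_k$ on $H^s(\Lambda_1)$. We have $\hat u_k=\mu_k(e^t)$ and
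$$P_{k\ell}:=\lim_nw_{n,k}\,b_n(\phi_\ell,\phi_k)=\mu_k(\phi_\ell)=\langle v_\ell,\phi_k\rangle .$$

The weights may degenerate in the limit. We eliminate them by taking products around cycles, as in Kolmogorov's criterion for reversible Markov chains. Since each $b_n$ is Hermitian, the following relations hold before the limit, and hence after it:
$$P_{k\ell}P_{\ell k}\in\mathbb R,\qquad\overline{P_{kj}P_{j\ell}P_{\ell k}}=P_{\ell j}P_{jk}P_{k\ell}. \tag{21}$$

The function $v_\ell'\in H^s(\Lambda_2)$ equals $i\omega_\ell\phi_\ell$ on $\Lambda_1$. Applying $\mu_k$ to its Fourier series and multiplying by $-iP_{\ell k}$ gives
$$\sum_j\omega_jP_{kj}P_{j\ell}P_{\ell k}=\omega_\ell P_{k\ell}P_{\ell k}.$$
By (21), interchanging $k$ and $\ell$ conjugates the left side, while the right side is real. Therefore $(\omega_k-\omega_\ell)P_{k\ell}P_{\ell k}=0$, that is,
$$P_{k\ell}P_{\ell k}=0\qquad(k\ne\ell). \tag{22}$$

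Let $\Sigma=\{\ell:\mu_\ell\ne0\}$. For $\ell\in\Sigma$, put $y=\phi_\ell-v_\ell$, which vanishes on $\Lambda_1$. By (22), $\hat y_k\,\mu_\ell(\phi_k)=0$ for $k\ne\ell$. The sum of these products over all $k$ is $\mu_\ell(y)=0$, so the product with $k=\ell$ vanishes as well. Lemma 5 gives $y=0$. Thus, for $\ell\in\Sigma$, we have $P_{\ell\ell}=1$ and $P_{k\ell}=0$ for all $k\ne\ell$.

The coefficients $\hat u_\ell=\mu_\ell(e^t)$ vanish outside $\Sigma$. The function $u'-u\in H^s(\Lambda_2)$ vanishes on $\Lambda_1$. For $k\in\Sigma$, it follows that
$$0=\mu_k(u'-u)=\sum_{\ell\in\Sigma}(i\omega_\ell-1)\,\hat u_\ell\,P_{k\ell}=(i\omega_k-1)\,\hat u_k .$$
Hence $u=0$, which contradicts $u=e^t$ on $\Lambda_1$.

Uniform bounds at the orders $s_0$ and $s_1\ge s_0+1$ would give (c) and (b) with $s=s_0$. For the last assertion, take the methods of Theorem 2 with $\epsilon\to0$. They satisfy (a) and are uniformly bounded at each order in $(r-\frac12,r+\frac12)$. ∎

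## 5 Conclusions and remarks

We have studied how far the choice of a weight can stabilize a Fourier extension. The results and their limits are as follows.

- For monotone weights satisfying the Assumption, the noise amplification is at least a constant times the reciprocal of the first-order error, at all but a few resolved frequencies. With continuous data, algebraic weights of integer order attain this bound. Their order changes both factors but not the order of the product.

- For the GTSVD with continuous data, a non-monotone weight can lower the product for $e^t$ to $O(N^{-1})$ when $T=2$, and never below $cN^{-3}$. We have not determined the best exponent. We also do not know whether the exceptional set in Theorem 1 can be removed.

- No convergent sequence of weighted generalized inverses is uniformly stable at two nonnegative Sobolev orders a unit or more apart. In particular, if it is stable under $L^2$ noise, then the extensions of $e^t$ or of some fixed Fourier mode are unbounded in $H^1(\Lambda_2)$.

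- The obstruction concerns linear methods that combine one diagonal weight with one Hermitian form. An application that needs both convergent, smooth extensions and stability under $L^2$ noise must leave this class, as reflection methods do.

## References

1. Z. Zhao, Y. Wang, A. G. Yagola, X. Li, Fourier extension based on weighted generalized inverse, arXiv:2501.16096.
2. J. P. Boyd, A comparison of numerical algorithms for Fourier extension of the first, second, and third kinds, J. Comput. Phys. 178 (2002).
3. D. Huybrechs, On the Fourier extension of nonperiodic functions, SIAM J. Numer. Anal. 47 (2010).
4. B. Adcock, D. Huybrechs, J. Martín-Vaquero, On the numerical stability of Fourier extensions, Found. Comput. Math. 14 (2014).
5. B. Adcock, D. Huybrechs, Frames and numerical approximation, SIAM Rev. 61 (2019).
6. B. Adcock, M. Seifi, Frame approximation with bounded coefficients, arXiv:2001.00983.
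7. M. Lyon, Sobolev smoothing of SVD-based Fourier continuations, Appl. Math. Lett. 25 (2012).
8. P. Brearley, T. L. Howarth, B. Adcock, Fourier extensions for matrix-function block encodings with error-independent subnormalization bounds, arXiv:2601.18024.
9. R. T. Seeley, Extension of $C^\infty$ functions defined in a half space, Proc. Amer. Math. Soc. 15 (1964).
10. C. L. Epstein, F. Fryklund, S. Jiang, An accurate and efficient scheme for function extensions on smooth domains, arXiv:2206.11318.
11. R. Schaback, Error estimates and condition numbers for radial basis function interpolation, Adv. Comput. Math. 3 (1995).
12. R. Schaback, Small errors imply large evaluation instabilities, Adv. Comput. Math. 49 (2023).
13. R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011).
14. J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.
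15. T. Karvonen, G. Santin, T. Wenzel, General superconvergence for kernel-based approximation, arXiv:2505.11435.
16. H.-O. Kreiss, G. Scherer, Finite element and finite difference methods for hyperbolic partial differential equations, in *Mathematical Aspects of Finite Elements in Partial Differential Equations*, Academic Press, 1974.
17. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
18. D. S. Lubinsky, $L_p$ Markov–Bernstein inequalities on arcs of the circle, J. Approx. Theory 108 (2001).
19. K. S. Eckhoff, Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions, Math. Comp. 64 (1995).
20. R. M. Young, *An Introduction to Nonharmonic Fourier Series*, Academic Press, 1980.
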